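# APPROXIMATE CONDITIONAL ASSOCIATION OF ITEM PAIRS: SHARP BOUNDS FOR MONOTONE LATENT VARIABLE MODELS

Claude

*Autonomous unpublished manuscript*

## Abstract

Ellis and Junker (1997) proved that conditional association and vanishing conditional dependence force the true-scores of an infinite item universe to be monotone functions of one tail-measurable variable. We determine how much of this conclusion survives small violations. Let the item scores lie in $[0,1]$ and have vanishing conditional dependence. Suppose that, for every item pair and every (possibly randomized) classification based on other items, the negative part of the conditional covariance has mean at most $\delta$. Then there is one tail-measurable variable whose nondecreasing functions approximate every true-score with mean squared error $O(\delta^{3/4})$. A universe of binary items shows that the exponent $3/4$ cannot be improved. For the $p$th moment of the error, the optimal order is $\delta^{(p+1)/4}$ if $1\le p<3$ and $\delta\log(1/\delta)$ if $p\ge3$.

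The latent variable of the exact theory, a nonnegatively weighted sum of true-scores, can leave a mean squared error of order $\sqrt\delta$ for every choice of weights. If all conditional covariances of item pairs are at least $-\kappa$, the optimal bound on the uniform error is $2\sqrt\kappa$ (for $\kappa\le1/16$).

## 1. Introduction

Let $\mathbf X=(X_1,X_2,\dots)$ be a universe of manifest variables. The *monotone latent variable (LV) model* asks for a real variable $\Theta$ given which the $X_i$ are independent, and in which each $X_i$ is stochastically increasing. Holland and Rosenbaum (1986) showed that the model implies conditional association. In particular, two items have nonnegative covariance in every group of persons selected by means of other items.

Partial converses were obtained by Ellis and Van den Wollenberg (1993) and Junker (1993). Ellis and Junker (1997, Theorem 5; see also Junker & Ellis, 1997) then showed that the model holds with a tail-measurable $\Theta$ exactly when $\mathbf X$ is conditionally associated and has vanishing conditional dependence. Their proof uses only covariances that involve two items. It shows that every *pair* of true-scores is comonotone, and then takes for $\Theta$ a weighted sum of all true-scores.

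These results concern exact inequalities, whereas data can support an inequality only up to a tolerance. Later work has compared incomplete tests of conditional association (Ligtvoet, 2022) and has developed tests based on mean conditional covariances of item pairs (Ellis, Van der Ark & Sijtsma, 2025). We know of no published result that bounds the distance to the model in terms of the size of the violations, without assumptions on the latent structure. The difficulty is the step from pairs to the universe. Each pair of items may nearly agree on an ordering of the persons, but there are infinitely many pairs, and their disagreements can accumulate.

The main result measures this accumulation exactly, up to constants:

> Suppose that the scores lie in $[0,1]$, that conditional dependence vanishes, and that each item pair violates conditional association by at most $\delta$ on average. Then nondecreasing functions of one tail-measurable $\Theta$ approximate every true-score with mean squared error at most $C\delta^{3/4}$, where $C$ is an absolute constant. For some such universes, no $\Theta$ achieves less than $c\delta^{3/4}$.

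No assumption is made about the number of latent dimensions, their distribution, or the shape of the response functions.

The proof borrows two ideas. One is a duality theorem of Kramkov and Xu (2022), which deals with a single pair of variables. The other is sorting with a random pivot when comparisons are not transitive (Ailon, Charikar & Newman, 2008). The logarithm that appears for high moments is the familiar cost of binary search in monotonicity testing (Ergün, Kannan, Kumar, Rubinfeld & Viswanathan, 2000). The main new phenomenon is the power loss for moments below the third.

*Overview of the paper.* Section 2 defines the size of a violation. Section 3 gives the upper bounds, and section 4 gives the examples that match them. Section 5 treats weighted sums, and section 6 treats violations that are small in every group. Sections 7 and 8 contain open questions and a discussion. All lemmas are stated and proved in section 9.

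## 2. Notation and Preliminary Concepts

Throughout, $0\le X_i\le1$, and $\sigma$-fields are identified up to null events. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. A variable is *tail-measurable* if it is measurable with respect to $\tau(\mathbf X)=\bigcap_n\sigma(X_n,X_{n+1},\dots)$. The *true-scores* are

$$T_i=E(X_i\mid\tau(\mathbf X)),\qquad \mathbf T=(T_1,T_2,\dots).$$

*Vanishing conditional dependence* (VCD) is equivalent to independence of the $X_i$ given $\tau(\mathbf X)$ (Ellis & Junker, 1997, Theorem 2). We use it in that form.

Let $\xi$ be uniform on $[0,1]$ and independent of everything else. For $i\ne j$, a *classification* is a finite-valued variable $H=h(\mathbf Z,\xi)$, where $\mathbf Z$ is a finite subsequence of $\mathbf X$ that contains neither $X_i$ nor $X_j$. Define

$$\alpha_{ij}=\sup_H E\big[\mathrm{Cov}(X_i,X_j\mid H)^-\big].$$

Thus each negative within-class covariance is counted in proportion to the size of its class. The *defect* of the universe is

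$$\delta(\mathbf X)=\sup_{i\ne j}\big\{\alpha_{ij}+\mathrm{Cov}(X_i-T_i,\,X_j-T_j)^+\big\}.$$

The second term allows slightly correlated errors of measurement, and it is zero under VCD. Under the monotone LV model, $X_i$, $X_j$ and $H$ are independent given $\Theta$, and therefore $\alpha_{ij}=0$. So the universes characterized by Ellis and Junker have defect zero.

The variable $\xi$ serves only to divide response patterns of positive probability between classes. It can be omitted if every tail of $\mathbf X$ has an atomless distribution. In that case the theorem of Dvoretzky, Wald and Wolfowitz (1951) replaces $H$ by a partition in $\sigma(X_k:k\ne i,j)$ whose classes carry the same integrals of $1$, $X_i$, $X_j$ and $X_iX_j$. This partition can be approximated using finitely many items.

Finally, put $\omega_p(0)=0$ and, for $0<\delta\le1$,

$$\omega_p(\delta)=\begin{cases}\delta^{(p+1)/4},&1\le p<3,\\ \delta\log(2/\delta),&3\le p<\infty.\end{cases}$$

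The symbols $C_p$ and $c_p$ denote positive constants that depend only on $p$. Their values may change between occurrences.

## 3. Stability Of The Characterization

*Theorem 1.* Let $1\le p<\infty$ and $\delta(\mathbf X)\le\delta\le1$. There exist a tail-measurable variable $\Theta$ with values in $[0,1]$ and nondecreasing functions $f_i$ such that

$$E|T_i-f_i(\Theta)|^p\le C_p\,\omega_p(\delta)\qquad\text{for all }i.$$

One may take for $f_i$ the quantile function of $T_i$.

*Proof.* Lemma 4 gives the bound for any weighted average over finitely many items, with a $\Theta$ that depends on the weights. If $\delta=0$, apply that lemma with arbitrarily small positive $\delta$. Lemma 5 then gives one $\Theta$ that serves all items. This $\Theta$ is a function of $\mathbf T$, so it is tail-measurable. ∎

*Remarks.* VCD is not assumed here, and $\Theta$ may depend on $p$. The construction in Lemma 4 resembles an adaptive test. A subpopulation is divided by asking whether one true-score exceeds a threshold. Each part is then divided again, usually by means of another item. Items are favored in proportion to the $(p-1)$th power of their remaining score range, for each unit of that range.

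*Corollary 1.* Suppose that $\mathbf X$ has VCD and $\delta(\mathbf X)\le\delta$, where $0<\delta\le1$.

1. The $\Theta$ obtained for $p=2$ satisfies $E|\mathrm{Cov}(X_i,X_j\mid\Theta)|\le C_2\delta^{3/4}$ for all $i\ne j$.
2. If $\mathbf X$ is binary, it can be coupled with a binary universe $\mathbf X'$ that satisfies the tail-measurable monotone LV model exactly, in such a way that $P[X_i\ne X_i']\le C_1\sqrt\delta$ for all $i$.

*Proof.* *Part 1:* By VCD, $\mathrm{Cov}(X_i,X_j\mid\Theta)=\mathrm{Cov}(T_i,T_j\mid\Theta)$. Now use the Cauchy–Schwarz inequality and $E\,\mathrm{Var}(T_i\mid\Theta)\le E|T_i-f_i(\Theta)|^2$.

*Part 2:* By VCD we may write $X_i=\mathbf 1[U_i\le T_i]$, where the $U_i$ are uniform and independent of each other and of $\mathbf T$. Take $\Theta$ and $f_i$ for $p=1$. Put $g_i(\theta)=(1-\sqrt\delta)f_i(\theta)+\sqrt\delta\,\theta$ and $X_i'=\mathbf 1[U_i\le g_i(\Theta)]$. Then $P[X_i\ne X_i']\le E|T_i-f_i(\Theta)|+\sqrt\delta$. Every average of the $g_i$ increases at rate at least $\sqrt\delta$. By the strong law, $\Theta$ can therefore be estimated consistently from mean scores on any tail of $\mathbf X'$. ∎

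## 4. Optimality Of The Rates

*Theorem 2.* For every $1\le p<\infty$ and $0<\delta\le1$ there is a binary universe with VCD and $\delta(\mathbf X)\le\delta$ such that

$$\sup_iE|T_i-f_i(\Theta)|^p\ge c_p\,\omega_p(\delta)$$

for every real variable $\Theta$, tail-measurable or not, and all nondecreasing $f_i$.

All our examples are *replicate universes*, built as follows. A variable $V$ is uniform on a finite set of person types, and $t_1,\dots,t_n$ are functions from the types to $[0,1]$. For each $k$ the universe contains infinitely many binary forms of item $k$, each with success probability $t_k(V)$. All forms are independent given $V$. Such a universe has VCD, and its true-scores are the $t_k(V)$ (Lemma 6).

*Example 1.* List the $M=n(n-1)/2$ unordered item pairs in any order. To each pair $b=\{k,l\}$ assign a block of two types, $(b,k)$ and $(b,l)$. Let $N_m(b)$ be the number of pairs before $b$ that contain item $m$, and put

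$$t_m(b,k)=\frac{N_m(b)+\mathbf 1[m=k]}{n-1}.$$

No true-score decreases from an earlier block to a later one. Within block $\{k,l\}$, item $k$ favors one type, item $l$ favors the other, and the remaining items are indifferent. Table 1 shows the case $n=3$.

TABLE 1. True-scores in Example 1 for $n=3$.

| Block | Type | $t_1$ | $t_2$ | $t_3$ |
|---|---|---|---|---|
| {1,2} | 1 | 1/2 | 0 | 0 |
| {1,2} | 2 | 0 | 1/2 | 0 |
| {1,3} | 1 | 1 | 1/2 | 0 |
| {1,3} | 3 | 1/2 | 1/2 | 1/2 |
| {2,3} | 2 | 1 | 1 | 1/2 |
| {2,3} | 3 | 1 | 1/2 | 1 |

Any two items disagree in only one block. Yet every ordering of the persons must contradict some item in every block.

*Example 2.* This example uses the dyadic reversals familiar from monotonicity testing. Let $n=2^m$. To each of the $n-1$ dyadic intervals $J\subseteq\{1,\dots,n\}$ with $|J|\ge2$, assign two types. Both have $t_k=1$ to the left of $J$ and $t_k=0$ to the right of $J$. Type $(J,+)$ has $t_k=1$ on the left half of $J$ and $t_k=0$ on the right half. Type $(J,-)$ has these two values reversed.

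*Proof of Theorem 2.* For $p<3$, use Example 1. By Lemma 6.2,

$$\delta(\mathbf X)\le\frac1{M(n-1)^2}=\frac2{n(n-1)^3}.$$

Choose one form of each item. Lemma 7, summed over the blocks, gives

$$\sum_{k=1}^nE|t_k(V)-f_k(\Theta)|^p\ge2^{-p}(n-1)^{-p}.$$

Some item therefore has error at least $2^{-p}n^{-(p+1)}$. Take $n=\lceil(2/\delta)^{1/4}\rceil+1$, which is at most $4\delta^{-1/4}$.

For $p\ge3$, use Example 2. If $k<l$, exactly one type has $(t_k,t_l)=(0,1)$, namely $(J,-)$ for the smallest $J$ that contains both items. Apply Lemma 6.1 to the path through $(0,0)$, $(1,0)$ and $(1,1)$, with $\Phi$ the indicator of that type. This gives $\delta(\mathbf X)\le1/(2n-2)\le1/n$. By Lemma 7, the errors of the $n$ items sum to at least

$$\frac{2^{1-p}}{2n-2}\sum_J\frac{|J|}2=\frac{2^{-p}mn}{2n-2}.$$

Some item therefore has error at least $2^{-p-1}m/n$. Take the smallest $m\ge1$ with $2^m\ge1/\delta$. ∎

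*Remark.* The loss does not occur in normal factor models. Suppose that $T_1,\dots,T_n$ are jointly normal, with standard deviations $\sigma_i\le\sigma_1$ and correlations $\rho_{ij}$. Given the sum of their standardized values, $T_i$ and $T_j$ have covariance $-\sigma_i\sigma_j(1-\rho_{ij})/2$. Suppose that this is always at least $-\delta$, and let $\Theta$ be the standardized $T_1$. Then

$$E(T_i-ET_i-\sigma_i\Theta)^2=2\sigma_i^2(1-\rho_{i1})\le4\delta.$$

## 5. Weighted Sums Of True-Scores

In the exact theory, any positive summable weights on the true-scores yield a valid latent variable (Ellis & Junker, 1997, Lemma 5). This construction cannot prove Theorem 1 for any $p>1$, even if the weights are chosen with full knowledge of the universe.

*Theorem 3.* For every $0<\delta\le1$ there is a binary universe with VCD and $\delta(\mathbf X)\le\delta$ that has the following properties.

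1. If $\Theta=\sum_iw_iT_i$ with nonnegative summable weights, then $\sup_iE|T_i-f_i(\Theta)|^p\ge8^{-p}\sqrt\delta/3$ for all $p\ge1$ and all nondecreasing $f_i$.
2. Another tail-measurable $\Theta$ satisfies $|T_i-f_i(\Theta)|\le\sqrt\delta$ for all $i$, with nondecreasing $f_i$.

*Proof.* Let $n=\lceil\delta^{-1/2}\rceil+1\le3\delta^{-1/2}$. Take types $(b,x)$ with $1\le b\le n$ and $x\in\{0,1\}$, ordered lexicographically. Form the replicate universe with

$$t_k(b,x)=\tfrac12\mathbf 1[(b,x)\ge(k,1)]+\frac{b-x}{2n},\qquad1\le k\le n.$$

No true-score decreases from an earlier block $b$ to a later one. Within a block,

$$t_k(b,1)-t_k(b,0)=\tfrac12\mathbf 1[k=b]-\frac1{2n}.$$

Items $k\ne l$ thus disagree only in blocks $k$ and $l$, and Lemma 6.2 gives $\delta(\mathbf X)\le1/(2n^2)\le\delta$.

*Part 1:* Choose the item $k$ whose forms have the smallest total weight. The last display shows that $\Theta(k,1)\le\Theta(k,0)$, whereas $t_k(k,1)-t_k(k,0)\ge1/4$. The two errors of item $k$ in block $k$ therefore sum to at least $1/4$. Its $p$th error moment is then at least $(2n)^{-1}2^{1-p}4^{-p}=8^{-p}/n$.

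*Part 2:* Let $\Theta$ be the lexicographic rank of the type, and obtain $f_k$ by deleting the term $-x/(2n)$ from $t_k$. Different types have different profiles, so $\Theta$ is tail-measurable. ∎

## 6. Uniformly Small Violations

The defect tolerates large violations in small groups. A stricter measure is

$$\kappa(\mathbf X)=\sup\,\mathrm{Cov}(X_i,X_j\mid A)^-,$$

where $i\ne j$ and $A$ ranges over the nonnull classes of all classifications. For this measure the best constant can be found as well.

*Theorem 4.* If $\mathbf X$ has VCD and $\kappa(\mathbf X)\le\kappa$, there are a tail-measurable $\Theta$ and nondecreasing $f_i$ such that

$$|T_i-f_i(\Theta)|\le2\sqrt\kappa\quad\text{a.s., for all }i.$$

For each $0<\kappa\le1/16$, the constant 2 cannot be reduced, even for binary items and arbitrary $\Theta$.

*Proof.* The bound is Lemma 8. For sharpness, let $a=2\sqrt\kappa$ and take $d_0,\dots,d_{n-1}$ from Lemma 9. Index both types and items by the integers modulo $n$, and form the replicate universe with $t_k(v)=a\,d_{v-k}$.

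By Lemma 9, $t_k(v)-t_k(v')\le a\,d_{v-v'}$, and $d_{v-v'}d_{v'-v}=1$ if $v\ne v'$. So Lemma 6.3 gives $\kappa(\mathbf X)\le a^2/4=\kappa$.

Whatever values $\theta_v$ of $\Theta$ are taken on the types, some $k$ has $\theta_{k+1}\le\theta_k$, because the indices are cyclic. But $t_k(k+1)-t_k(k)=2a\cos(\pi/(n+1))$. Any almost sure error bound is therefore at least $a\cos(\pi/(n+1))$. Let $n\to\infty$. ∎

## 7. Issues for Future Research

*Functions of many items.* Full conditional association also constrains covariances of monotone functions of many items. Our upper bounds do not need these constraints, and our examples are not claimed to satisfy them within $\delta$. Imposing them may improve the rates.

*Stochastic ordering.* For binary items, the true-scores determine the conditional item distributions. For other items our theorems concern expected scores only. An approximate ordering of the whole conditional distributions would require control of two dichotomizations of the same item.

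*Estimation.* Our $\Theta$ is constructed from the population distribution. We have not studied how many persons and items are needed to estimate it.

## 8. Discussion

For bounded items, the passage from pairwise conditional association to a common ordering of true-scores is stable. The bounds do not depend on the number of items or of latent dimensions, and the approximating variable remains tail-measurable (Theorem 1).

The price of this generality is a change of exponent. To guarantee a mean squared error $\eta$ for every item, a defect of order $\eta^{4/3}$ suffices, and no larger order does (Theorem 2). The choice of latent variable also begins to matter. All positively weighted sums of true-scores are equivalent in the exact model, but near the model they can all be far from the best ordering (Theorem 3).

## 9. Appendix: Lemmas and Proofs

### Notation and general facts

A set $\Gamma\subseteq\mathbb R^2$ is *monotone* if $(s-s')(t-t')\ge0$ for all $(s,t),(s',t')\in\Gamma$. It is *maximal* if no larger set is monotone. A maximal monotone set is closed and meets each line $s+t=\text{constant}$ at most once. It therefore has Lebesgue measure zero.

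*Proposition 1* (Kramkov & Xu, 2022; Theorem 3.2 in the arXiv version). For a square-integrable random vector $Y=(Y_1,Y_2)$,

$$\min_M E(Y_1-M_1)(Y_2-M_2)=\max_\Gamma E\inf_{(s,t)\in\Gamma}(Y_1-s)(Y_2-t).$$

The minimum is over all joint laws of $(M,Y)$ with $E(Y\mid M)=M$, and the maximum is over all maximal monotone sets. Both are attained, and the infimum on the right is nonpositive.

*Proposition 2* (e.g., Villani, 2003, section 2.2). Let $Y$ and $Y'$ be bounded variables with quantile functions $q$ and $q'$, and let $p\ge1$. Then $\int_0^1|q-q'|^p\le E|Y-Y'|^p$.

*Proposition 3.* Let $i\ne j$ and $\mathcal G=\sigma(\xi,X_k:k\ne i,j)$. Then $E[\mathrm{Cov}(X_i,X_j\mid M)^-]\le\alpha_{ij}$ for every $\mathcal G$-measurable random vector $M$. Also, $\mathrm{Cov}(X_i,X_j\mid A)\ge-\kappa(\mathbf X)$ for every nonnull $A\in\mathcal G$.

*Proof.* The events determined by $\xi$ and finitely many $X_k$ with $k\ne i,j$ form a field that generates $\mathcal G$. So every finite partition in $\mathcal G$ is a limit in probability of classifications. The quantity $P(A)\mathrm{Cov}(X_i,X_j\mid A)$ is continuous under such limits. This proves the second statement, and the first for finite-valued $M$. The general case follows by martingale convergence. ∎

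### Lemmas Concerning Pairs of Items

In Lemmas 1–4 we assume that $\delta(\mathbf X)\le\delta$ and $0<\delta\le1$.

*Lemma 1.* For all $i,j$ there are a maximal monotone set $\Gamma_{ij}$ and a variable $\Phi_{ij}\ge0$ such that $E\Phi_{ij}\le\delta$ and

$$(T_i-s)(T_j-t)\ge-\Phi_{ij}\qquad\text{for all }(s,t)\in\Gamma_{ij}.$$

They can be chosen so that $\Gamma_{ji}$ is the reflection of $\Gamma_{ij}$ in the diagonal.

*Proof.* For $i=j$, take the diagonal and $\Phi_{ii}=0$. For $i<j$, apply Proposition 1 to $(T_i,T_j)$. The minimizing $M$ can be realized as a function of $(T_i,T_j,\xi)$. Since $E(X_i\mid\tau(\mathbf X),\xi)=T_i$, and likewise for $j$,

$$E\,\mathrm{Cov}(T_i,T_j\mid M)=E\,\mathrm{Cov}(X_i,X_j\mid M)-\mathrm{Cov}(X_i-T_i,X_j-T_j).$$

By Proposition 3, this is at least $-\delta$. The left side is the minimum in Proposition 1. Let $\Gamma_{ij}$ be the maximizing set, and let $-\Phi_{ij}$ be the corresponding infimum. For $i>j$, reflect. ∎

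A *threshold* is a pair $(i,s)$, where $i$ is an item and $s$ is real. We write

$$(i,s)\prec(j,t)\quad\text{if some }(s',t')\in\Gamma_{ij}\text{ has }s<s'\text{ and }t'<t.$$

For fixed $i,j$, this defines an open set of points $(s,t)$. The relation need not be transitive.

*Lemma 2.*

1. The relations $(i,s)\prec(j,t)$ and $(j,t)\prec(i,s)$ never hold together. One of them holds unless $(s,t)\in\Gamma_{ij}$.
2. Given an item $i$, an interval $I=[a,b]$ and a threshold $(j,t)$, put
$$c=a+\mathrm{Leb}\{s\in I:(i,s)\prec(j,t)\}.$$
Let $I'=[a,c]$ if $T_j\le t$, and $I'=[c,b]$ if $T_j>t$. If $\mathrm{dist}(T_i,I')>\mathrm{dist}(T_i,I)$, then
$$\mathrm{dist}(T_i,I')\,|T_j-t|\le\Phi_{ij}.$$

*Proof.* *Part 1:* The first assertion follows from monotonicity of $\Gamma_{ij}$, and the second from maximality.

*Part 2:* The set of $s$ with $(i,s)\prec(j,t)$ is closed downward. So the relation holds for $a\le s<c$ and fails for $c<s\le b$.

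Suppose that $T_j>t$. The distance can increase only if $c>\max(a,T_i)$, and it then equals $c-T_i$. For $\max(a,T_i)<s<c$, choose $(s',t')\in\Gamma_{ij}$ with $s'>s$ and $t'<t$. Then

$$(s-T_i)(T_j-t)\le(s'-T_i)(T_j-t')\le\Phi_{ij}.$$

Let $s\uparrow c$.

Suppose that $T_j\le t$. The distance can increase only if $c<\min(b,T_i)$, and it then equals $T_i-c$. For $c<s<\min(b,T_i)$, part 1 provides $(s',t')\in\Gamma_{ij}$ with $s'\le s$ and $t'\ge t$. Then

$$(T_i-s)(t-T_j)\le(T_i-s')(t'-T_j)\le\Phi_{ij}.$$

Let $s\downarrow c$. ∎

### Lemmas Concerning the Construction of the Latent Variable

Fix $p\ge1$ and nonnegative weights $w_1,\dots,w_n$ with sum 1. A *node* $S$ consists of an event $A_S$ and of intervals $I_i=[a_i,b_i]\subseteq[0,1]$ for $i\le n$. Write $r_i=r_i(S)=b_i-a_i$, and define the *size* of the node as

$$z(S)=\sum_iw_ir_i^p.$$

A threshold $y=(j,t)$ *splits* $S$ as follows. For each $i$, let $c_i$ be the point of $I_i$ defined in Lemma 2.2. The left child has event $A_S\cap[T_j\le t]$ and intervals $[a_i,c_i]$. The right child has event $A_S\cap[T_j>t]$ and intervals $[c_i,b_i]$.

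We do not require that $T_i\in I_i$ on $A_S$. For an outcome in $A_S$, let $d_i$ be the distance from $T_i$ to $I_i$. Let $d_i'$ be its distance to the $i$th interval of the child that contains the outcome. The *loss* for item $i$ and the *cost* of the split are

$$L_i=(d_i')^p\,\mathbf 1[d_i<d_i'\le2r_i],\qquad Q(S,y)=\sum_iw_iE(L_i;A_S).$$

*Lemma 3.* If $z(S)>0$, there is a threshold $y$ for which both children have size at most $\frac78z(S)$ and

$$Q(S,y)\le\frac{C_p}{z(S)}\sum_{i,j}w_iw_j(r_ir_j)^{p-1}E(\Phi_{ij};A_S)\qquad\text{if }p>1,\tag{1}$$

$$Q(S,y)\le16\,z(S)^{-1/2}E(\bar\Phi^{3/4};A_S)\qquad\text{if }p=1.\tag{2}$$

Here $\bar\Phi=\sum_{i,j}w_iw_j\Phi_{ij}$.

*Proof.* Let $\mu$ be the probability measure on thresholds that has density $w_jr_j^{p-1}/z(S)$ at $(j,t)$, for $t\in I_j$. Put

$$u(y)=\mu\{x:x\prec y\}=\frac1{z(S)}\sum_iw_ir_i^{p-1}(c_i-a_i).$$

Since $(c_i-a_i)^p\le r_i^{p-1}(c_i-a_i)$, the left child has size at most $u(y)z(S)$. Likewise, the right child has size at most $(1-u(y))z(S)$.

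By Lemma 2.1, every measurable set $B$ of thresholds satisfies

$$(\mu\times\mu)\{(x,y)\in B^2:x\prec y\}=\mu(B)^2/2.$$

For $B=[u<1/8]$ the left side is at most $\mu(B)/8$, so $\mu(B)\le1/4$. Because $\mu\{y:x\prec y\}\le1-u(x)$, the same bound holds for $B=[u>7/8]$. The thresholds with $1/8\le u\le7/8$ thus have measure at least $1/2$. One of them therefore has cost at most $2\int Q(S,\cdot)\,d\mu$.

By Lemma 2.2, a split at $(j,t)$ has $L_i\le\min(2r_i,\Phi_{ij}/|T_j-t|)^p$ whenever $t\ne T_j$. If $p>1$, integration of this bound over the whole line gives

$$\int_{I_j}L_i\,dt\le\frac{2p}{p-1}(2r_i)^{p-1}\Phi_{ij}.$$

This proves (1). If $p=1$, we use instead

$$\int_{I_j}L_i\,dt\le(2r_i)^{1/4}\Phi_{ij}^{3/4}\int_{I_j}|T_j-t|^{-3/4}dt\le8(r_ir_j)^{1/4}\Phi_{ij}^{3/4}.$$

By Hölder's inequality, $\sum_{i,j}w_iw_j(r_ir_j)^{1/4}\Phi_{ij}^{3/4}\le z(S)^{1/2}\bar\Phi^{3/4}$. This proves (2). ∎

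*Lemma 4.* There are a finite-valued $\Theta$ and nondecreasing functions $f_i$ with values in $[0,1]$ such that

$$\sum_{i\le n}w_iE|T_i-f_i(\Theta)|^p\le C_p\,\omega_p(\delta).$$

*Proof.* Fix $0<\varepsilon\le1$. Start from the node whose event is the whole sample space and whose intervals all equal $[0,1]$. Split every node of size greater than $\varepsilon$ as in Lemma 3, and write $Q(S)$ for the cost. Sizes decrease geometrically, so the resulting tree is finite.

Number the leaves from left to right. Let $\Theta$ be the number of the leaf that contains the outcome, and let $f_i(\Theta)$ be the left endpoint of that leaf's $i$th interval. Each $f_i$ is nondecreasing.

*Step 1: The error is controlled by the costs.* Fix an outcome and an item $i$. Let $S_0,\dots,S_N$ be the path of the outcome from the root to its leaf. Let $\ell_k=r_i(S_k)$, and let $e_k$ be the distance from $T_i$ to the $i$th interval of $S_k$. These intervals are nested and all contain $f_i(\Theta)$. Hence $e_0=0$, the $e_k$ are nondecreasing, and

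$$e_k\le e_{k-1}+\ell_{k-1},\qquad|T_i-f_i(\Theta)|\le e_k+\ell_k.$$

If $e_N\le\ell_N$, the error is at most $2\ell_N$. Otherwise, let $k$ be the first index with $e_k>\ell_k$. Then the error is at most $2e_k$, and $e_k\le2\ell_{k-1}$. Let $m\le k$ be the first index with $e_m=e_k$. We have $m\ge1$ and $e_{m-1}<e_m\le2\ell_{m-1}$. So the loss $L_i$ at $S_{m-1}$ equals $e_k^p$.

In both cases, $|T_i-f_i(\Theta)|^p$ is at most $2^p$ times the sum of $\ell_N^p$ and the losses along the path. Every leaf has size at most $\varepsilon$, so

$$\sum_iw_iE|T_i-f_i(\Theta)|^p\le2^p\Big(\varepsilon+\sum_SQ(S)\Big),\tag{3}$$

where the sum is over the split nodes.

*Step 2: Levels.* For $\zeta=(7/8)^k$, $k=0,1,\dots$, let the level $\mathcal L_\zeta$ consist of the split nodes with $\frac78\zeta<z(S)\le\zeta$. It is empty unless $\zeta>\varepsilon$. No member of a level descends from another member. So the events of a level are disjoint, and its intervals for any one item have disjoint interiors. In particular,

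$$\sum_{S\in\mathcal L_\zeta}r_i(S)\le1\qquad\text{for each }i.\tag{4}$$

*Step 3: The case $p=1$.* By (2) and Jensen's inequality, level $\zeta$ costs at most $C_1\zeta^{-1/2}\delta^{3/4}$. The total cost is thus at most $C_1\varepsilon^{-1/2}\delta^{3/4}$. Take $\varepsilon=\sqrt\delta$ in (3).

*Step 4: The case $p>1$.* For a nonempty level, put $R_{ij}=\max_{S\in\mathcal L_\zeta}r_i(S)r_j(S)$. By (1) and the disjointness of the events,

$$\sum_{S\in\mathcal L_\zeta}Q(S)\le\frac{C_p\delta}{\zeta}\sum_{i,j}w_iw_jR_{ij}^{p-1}.\tag{5}$$

Let $\gamma=(p+1)/2$. Bound the maximum by a sum, and then use the Cauchy–Schwarz inequality and (4):

$$\sum_{i,j}w_iw_jR_{ij}^\gamma\le\sum_{S\in\mathcal L_\zeta}\Big(\sum_iw_ir_i(S)^\gamma\Big)^2\le\sum_{S\in\mathcal L_\zeta}z(S)\sum_iw_ir_i(S)\le\zeta.\tag{6}$$

If $p<3$, then $p-1<\gamma$. By Jensen's inequality and (6), the double sum in (5) is at most $\zeta^{(p-1)/\gamma}$. The level therefore costs at most $C_p\delta\,\zeta^{-(3-p)/(p+1)}$. These bounds form a geometric series whose sum is at most $C_p\delta\,\varepsilon^{-(3-p)/(p+1)}$. Take $\varepsilon=\delta^{(p+1)/4}$ in (3).

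If $p\ge3$, then $R_{ij}^{p-1}\le R_{ij}^\gamma$. By (5) and (6), each level costs at most $C_p\delta$. There are at most $1+\log(1/\varepsilon)/\log(8/7)$ nonempty levels. Take $\varepsilon=\delta$ in (3). ∎

*Lemma 5.* Suppose that, for every $n$ and all nonnegative weights with sum 1,

$$\inf\sum_{i\le n}w_iE|T_i-f_i(\Theta)|^p\le\eta,$$

where the infimum is over real variables $\Theta$ and nondecreasing $f_i$ with values in $[0,1]$. Let $q_i$ be the quantile function of $T_i$. Then some $[0,1]$-valued measurable function $\Theta^*$ of $\mathbf T$ satisfies

$$E|T_i-q_i(\Theta^*)|^p\le2^{p+1}\eta\qquad\text{for all }i.$$

*Proof.* Let $\Pi$ be the set of joint laws of $(\mathbf T,U)$ in which $\mathbf T$ has its given law and $U$ is uniform on $[0,1]$. This set is convex and weakly compact. The functional $J_i(\pi)=E_\pi|T_i-q_i(U)|^p$ is affine. It is also continuous on $\Pi$, because $q_i$ has only countably many discontinuities.

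Given $\Theta$ and the $f_i$, choose a uniform $U$ of which $\Theta$ is a nondecreasing function, breaking ties at random. Then $f_i(\Theta)$ equals its own quantile function evaluated at $U$, almost surely. By Proposition 2,

$$\|q_i(U)-f_i(\Theta)\|_p\le\|T_i-f_i(\Theta)\|_p.$$

The triangle inequality now gives $J_i\le2^pE|T_i-f_i(\Theta)|^p$. Hence $\min_\Pi\sum_iw_iJ_i\le2^p\eta$ for all weights.

By the minimax theorem (Sion, 1958), the closed set $\{\pi\in\Pi:\max_{i\le n}J_i(\pi)\le2^p\eta\}$ is nonempty for each $n$. By compactness, some $\pi$ belongs to all these sets.

Under this $\pi$, let $\Theta^*$ be the smallest conditional median of $U$ given $\mathbf T$. Each of the events $[U\ge\Theta^*]$ and $[U\le\Theta^*]$ has conditional probability at least $1/2$. The inequality $|T_i-q_i(U)|\ge|T_i-q_i(\Theta^*)|$ holds on the first event if $q_i(\Theta^*)\ge T_i$, and on the second otherwise. So $E|T_i-q_i(\Theta^*)|^p\le2J_i(\pi)$. ∎

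### Lemmas Concerning Replicate Universes

*Lemma 6.* A replicate universe has VCD, and every form of item $k$ has true-score $t_k(V)$. Let $X_i$ and $X_j$ be distinct forms, of items $k$ and $l$ respectively.

1. Let $\Gamma$ be a monotone polygonal path from $(0,0)$ to $(1,1)$. Let $\Phi\ge0$ satisfy $(T_i-s)(T_j-t)\ge-\Phi$ for all $(s,t)\in\Gamma$. Then $\alpha_{ij}\le E\Phi$. In particular, $\alpha_{ij}=0$ if $k=l$.
2. Suppose that the types form $M$ ordered blocks of two, and that no true-score decreases from a type in an earlier block to a type in a later block. Let $\Delta_b$ denote the difference between the two types of block $b$. Then $\alpha_{ij}\le M^{-1}\sum_b(\Delta_bt_k\,\Delta_bt_l)^-$.
3. If $(t_k(v)-t_k(v'))(t_l(v)-t_l(v'))\ge-a^2$ for all $k,l,v,v'$, then $\kappa(\mathbf X)\le a^2/4$.

*Proof.* By the strong law, the profile $(t_1(V),\dots,t_n(V))$ is tail-measurable. The forms are independent given this profile. A tail-measurable vector with this property generates $\tau(\mathbf X)$ (Ellis & Junker, 1997, Theorem 4), which proves the first sentence. For any classification $H$, the variables $X_i$, $X_j$ and $H$ are independent given $V$. Therefore $\mathrm{Cov}(X_i,X_j\mid H)=\mathrm{Cov}(T_i,T_j\mid H)$.

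*Part 1:* For a class $A$, choose $(s,t)\in\Gamma$ with $s=E(T_i\mid A)$. Then

$$\mathrm{Cov}(T_i,T_j\mid A)=E[(T_i-s)(T_j-t)\mid A]\ge-E(\Phi\mid A).$$

Average over the classes. If $k=l$, use the diagonal and $\Phi=0$.

*Part 2:* The two points $(t_k,t_l)$ of a block span a rectangle. Let $\Gamma$ pass through the lower left and upper right corners of these rectangles, in the order of the blocks. If $\Delta_bt_k\Delta_bt_l\ge0$, both points of block $b$ lie on $\Gamma$, and we can take $\Phi=0$ on that block. Otherwise we can take $\Phi$ equal to the area of the rectangle, because points of $\Gamma$ outside the rectangle give a nonnegative product. Apply part 1.

*Part 3:* Consider the distributions on the types that give $t_k$ a prescribed mean. On this polytope the covariance of $t_k$ and $t_l$ is linear, and every extreme point is supported on at most two types. If these have masses $\lambda$ and $1-\lambda$, the covariance is at least $-\lambda(1-\lambda)a^2\ge-a^2/4$. ∎

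*Lemma 7.* Let $v$ and $v'$ be two of the $N$ types of a replicate universe, and put $\Delta_k=t_k(v)-t_k(v')$. For every $\Theta$, all nondecreasing $f_k$ and all $p\ge1$,

$$\sum_kE\big(|t_k(V)-f_k(\Theta)|^p;V\in\{v,v'\}\big)\ge\frac{2^{1-p}}N\min\Big\{\sum_k(\Delta_k^+)^p,\ \sum_k(\Delta_k^-)^p\Big\}.$$

*Proof.* If $\theta\le\theta'$, then for every $k$,

$$|t_k(v)-f_k(\theta)|+|t_k(v')-f_k(\theta')|\ge\Delta_k^+.$$

If $\theta\ge\theta'$, the same holds with $\Delta_k^-$. Use $x^p+y^p\ge2^{1-p}(x+y)^p$ and sum over $k$. Then integrate $\theta$ and $\theta'$ with respect to the laws of $\Theta$ given $V=v$ and given $V=v'$. ∎

### Lemmas Concerning Uniform Bounds

*Lemma 8.* Suppose that $\mathbf X$ has VCD and $\kappa(\mathbf X)\le a^2/4$, where $a\ge0$. There are a Borel function $\theta$ and nondecreasing $f_i$ such that $|T_i-f_i(\theta(\mathbf T))|\le a$ a.s. for all $i$.

*Proof.* Let $K\subseteq[0,1]^{\mathbb N}$ be the compact support of $\mathbf T$. By VCD and Proposition 3, $\mathrm{Cov}(T_i,T_j\mid A)\ge-a^2/4$ for every nonnull $A\in\sigma(\mathbf T,\xi)$. Given distinct $x,y\in K$, let $A$ select equal masses from small neighborhoods of $x$ and $y$. As the neighborhoods shrink, we obtain $(x_i-y_i)(x_j-y_j)\ge-a^2$ for all $i,j$.

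Define $D(x,y)=\sup_i(x_i-y_i)^+$. This function satisfies the triangle inequality, and we have just shown that

$$D(x,y)\,D(y,x)\le a^2.$$

Write $x\to y$ if $D(y,x)>2a$. We claim that every chain $x^0\to\dots\to x^m$ with $m\ge1$ has $D(x^m,x^0)>a$. This is clear for $m=1$. If it holds for $m$, then $D(x^0,x^m)\le a$, and hence

$$D(x^{m+1},x^0)\ge D(x^{m+1},x^m)-D(x^0,x^m)>a.$$

In particular, no chain returns to its starting point.

We now use a standard device of utility theory (Rader, 1963). Let $B(y)$ be the set of points from which a chain leads to $y$. The set $\{(x,y):x\in B(y)\}$ is open in $K^2$. Let $F_1,F_2,\dots$ be the closures of the members of a countable base of $K$, and put

$$\theta(y)=\sum_m2^{-m}\mathbf 1[F_m\subseteq B(y)].$$

Each $F_m$ is compact, so $\{y:F_m\subseteq B(y)\}$ is open and $\theta$ is Borel.

If $x\to y$, then $B(x)\subseteq B(y)$ and $x\in B(y)\setminus B(x)$. Some $F_m$ contains $x$ and lies in $B(y)$, so $\theta(x)<\theta(y)$. Exchanging $x$ and $y$, we see that $\theta(x)\le\theta(y)$ implies $D(x,y)\le2a$. Define

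$$f_i(u)=\sup\{x_i:x\in K,\ \theta(x)\le u\}-a,$$

with $\sup\emptyset=0$. Then $f_i$ is nondecreasing, and $y_i-a\le f_i(\theta(y))\le y_i+a$ for all $y\in K$. ∎

*Lemma 9.* Let $n\ge2$ and $\varphi=\pi/(n+1)$. Put $d_0=0$ and

$$d_m=\frac{\sin((m+1)\varphi)}{\sin(m\varphi)},\qquad1\le m<n.$$

Then $0<d_m\le d_1=2\cos\varphi$ and $d_md_{n-m}=1$ for $1\le m<n$. Moreover, $d_{m+m'}\le d_m+d_{m'}$ for all indices, taken modulo $n$.

*Proof.* We have $d_m=\cos\varphi+\sin\varphi\cot(m\varphi)$, which decreases in $m$ for $1\le m<n$. The product formula follows from $(n+1)\varphi=\pi$. Subadditivity is then immediate if $m=0$, if $m'=0$, or if $m+m'\le n$.

In the remaining case, write $m'=n-l$ and $m=k+l$ with $k,l\ge1$. We need

$$d_k-d_{k+l}=\frac{\sin\varphi\,\sin(l\varphi)}{\sin(k\varphi)\sin((k+l)\varphi)}\le\frac{\sin(l\varphi)}{\sin((l+1)\varphi)}=d_{n-l}.$$

By the product-to-sum formula, this is equivalent to $\cos((l+2k)\varphi)\le\cos((l+2)\varphi)$. That inequality holds because $(l+2)\varphi\le(l+2k)\varphi\le2\pi-(l+2)\varphi$. ∎
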